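# Learning Quantum Hamiltonians of Unbounded Degree from Logarithmically Many Gibbs States

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient worst-case algorithms for learning a quantum Hamiltonian from its Gibbs state assume that each qubit takes part in a bounded number of interactions. We remove this assumption and bound only the total strength of the interactions at each qubit. At every fixed temperature and accuracy, we recover the interaction structure of a $k$-local Hamiltonian on $n$ qubits from $O(\log n)$ copies, using single-qubit measurements and classical time $n^{O(k)}$. The algorithm measures how far one step of a reversible dynamics, started at the data, is from detailed balance. We show that this quantity still controls the error after its long-time tail is cut off, even on dense graphs. The same method learns every summable power-law model with $\mathrm{poly}(1/\varepsilon)\log n$ copies. It also learns all coefficients of a dense Hamiltonian at the rate $\varepsilon^{-2}$, with a nearly optimal dependence on the temperature.

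## 1 Introduction

Recovering the interactions of a system from equilibrium samples is a basic problem of unsupervised learning. For classical Markov random fields, $O(\log n)$ samples and polynomial time suffice at every temperature. Bresler (2015) proved this for Ising models of bounded degree. Klivans and Meka (2017) replaced the degree by the *width*, the total strength of the interactions at a site. Bounded width covers mean-field models, power-law interactions, and Boltzmann machines with $\ell_1$-bounded weights.

The quantum problem is harder because Gibbs states have no exact Markov property. Anshu et al. (2021) gave a polynomial sample bound on lattices, and Haah et al. (2022) gave an optimal algorithm at high temperature. At any fixed temperature, Bakshi et al. (2024) and Narayanan (2024) achieved polynomial time, and Chen et al. (2025) achieved $O(\log n)$ copies. All these results assume a known graph of bounded degree. Chen et al. ask whether the graph can be learned. They also ask whether near-optimal learning extends to power-law interactions, where one particle interacts with extensively many others.

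Recent work answers parts of these questions. Lewis et al. (2026) learn a graph of bounded degree at high temperature. Bergamaschi (2026) learns the connectivity of a lattice at any inverse temperature $\beta$, in time $n^{\mathrm{poly}(\beta)}$. Yang (2026) obtains near-optimal rates on finite-range lattices. For dense models, Bluhm et al. (2026) learn the state in trace norm, and Anshu et al. (2026) learn random SYK Hamiltonians. These two results use polynomially many copies and superpolynomial time.

Here we treat worst-case Hamiltonians of bounded width at every temperature. Our contributions are the following.

- We bound the error of a hypothesis by a one-step loss whose sensitivity does not grow with $n$ (Section 3).
- We learn the interaction structure from $O(\log n)$ copies in polynomial time, with no bound on the degree and no geometry (Section 4.1). The constant in front of $\log n$ is exponential in a power of $1/\varepsilon$, as it is in the result of Chen et al. for known graphs of bounded degree.
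- For power-law interactions we use $\mathrm{poly}(1/\varepsilon)\log n$ copies and nearly linear time (Section 4.2).
- We learn all coefficients in time $n^{O(k)}e^{O(g\log g)}\,\widetilde O(\varepsilon^{-2})$, where $g$ is $\beta$ times the width. This task requires $\Omega(ne^{2g}/\varepsilon^2)$ copies (Section 4.3).

## 2 Background

### 2.1 Hamiltonians of bounded width

A Pauli string $Q$ is a product of single-qubit Paulis on distinct qubits. Its weight $|Q|$ is the number of factors. We write $T\subseteq Q$ if each factor of $T$ is a factor of $Q$, and $Q\setminus T$ for the product of the remaining factors.

Let $m=O(n^k)$ be the number of strings with $1\le|Q|\le k$. A $k$-local Hamiltonian is a real combination $W=\sum_Qw_QQ$ of these strings, and we identify it with $w\in\mathbb R^m$. Put
$$\mathrm{wd}(W)=\max_j\sum_{Q\text{ acts on }j}|w_Q|,\qquad \partial_TW=\sum_{Q\supseteq T}w_Q\,(Q\setminus T).$$

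We absorb the known inverse temperature into the Hamiltonian. Fix $g\ge2$ and let $\Theta=\{W:\mathrm{wd}(W)\le g\}$. The learner receives copies of
$$\rho=e^{-G}/\operatorname{tr}e^{-G},\qquad G=\sum_Q\theta^*_QQ\in\Theta .$$

The strings with $\theta^*_Q\ne0$ are the *terms*. A term is *maximal* if no other term contains it. The *interaction graph* joins two qubits when some term acts on both. The *effective coupling* of a string $T$ is
$$J_T=\operatorname{tr}(\rho\,\partial_TG).$$
It equals $\theta^*_T$ if $|T|=k$ or if $T$ is a maximal term. It is zero if no term contains $T$.

Throughout, $C$ is a constant that depends only on $k$ and may change from line to line. The letters $A$ and $\sigma$ denote single-qubit Paulis, $\|\cdot\|$ is the operator norm, and $0<\varepsilon,\delta\le1/3$. Classical time is counted in real arithmetic operations.

For $s\in[0,1]$ we use the inner products and norms
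$$\langle X,Y\rangle_s=\operatorname{tr}(\rho^{1-s}X^\dagger\rho^sY),\qquad \|X\|_{\rho,s}^2=\langle X,X\rangle_s,\qquad \|X\|_{\mathrm B}^2=\int_0^1\|X\|^2_{\rho,s}\,ds .$$
By Hölder's inequality, all these norms are at most $\|X\|$. We abbreviate $\|X\|_\rho=\|X\|_{\rho,0}$, which is the Frobenius norm of $X\rho^{1/2}$. Thus $\|XY\|_\rho\le\|X\|\,\|Y\|_\rho$.

### 2.2 Contrastive divergence

Suppose first that $G$ and a hypothesis $H$ are classical, and let $p\propto e^{-G}$. Take jump rates $q(x\to y)$ in detailed balance with $e^{-H}$. Contrastive divergence (Hinton, 2002) starts this chain at the data and records
$$\ell(W)=\sum_{x,y}p(x)q(x\to y)\,\big(W(x)-W(y)\big).$$
At $W=H-G$, this is the relative entropy between the one-step flow and its reversal:
$$\ell(H-G)=\sum_{x,y}p(x)q(x\to y)\log\frac{p(x)q(x\to y)}{p(y)q(y\to x)}\ge0 .$$
Since $\ell$ is linear, online gradient descent makes this quantity small on average. The chain does not have to mix.

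Bergamaschi et al. (2025) proved a quantum counterpart, which writes entropy production as a Fisher information. Stationarity and detailed balance are used for learning by Bergamaschi (2026) and Wang et al. (2026), and together with projected gradient descent by Yang (2026).

The quantum formula averages over real times with a weight that decays exponentially at a fixed rate. On a general graph, the influence of a qubit can spread like $e^{Cg|t|}$. At low temperature the spreading is faster than the decay, so the formula may depend on the whole system. The next section removes this dependence.

## 3 The Windowed Contrastive Divergence Algorithm

For a hypothesis $H\in\Theta$, write $X(z)=e^{iHz}Xe^{-iHz}$. We use a filter $f$, constructed in Section 3.1, a probability density $\kappa$, and a window $\varphi$ with a parameter $\zeta\in[0,1]$:
$$\kappa(t)=\frac1{\pi\cosh t},\qquad \varphi(z)=e^{-\zeta\cosh(z/4)} .$$
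For a single-qubit Pauli $A$, let
$$B(z)=\int f(u)A(z+u)\,du,\qquad Y(z)=\varphi(z)B(z).$$
The loss is the linear functional
$$\ell_{H,A}(W)=\operatorname{Re}\int\kappa(t)\Big(\big\langle[W,Y(t)],Y(t-i)\big\rangle_1-\big\langle[W,Y(t)],Y(t)\big\rangle_0\Big)dt. \tag{1}$$
Both inner products in (1) are ordinary expectations in $\rho$.

> **Algorithm 1** Windowed contrastive divergence
>
> **input** a single-qubit Pauli $A$, a closed convex set $\Theta'\subseteq\Theta$ containing $0$, step sizes $\alpha_r$
>
> $H_1\leftarrow0$
>
> **for** $r=1,\dots,R$:
> - draw an estimate $\gamma_r\in\mathbb R^m$ of the vector $(\ell_{H_r,A}(Q))_Q$
> - $H_{r+1}\leftarrow$ Euclidean projection of $H_r-\alpha_r\gamma_r$ onto $\Theta'$
>
> **output** $H_{R+1}$ and $\bar H=\frac1R\sum_{r\le R}H_r$

We first control how operators spread. We then bound a commutator with $H-G$ by the loss, and the coefficients by that commutator. Finally, we show how to estimate the loss.

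### 3.1 Growth of influence

Without a degree bound, a qubit has no small neighborhood. We therefore measure an operator by its total influence. For $T=\sigma_1\cdots\sigma_q$, let $\mathrm{ad}_TX=[\sigma_1,\dots[\sigma_q,X]\dots]$. The order of the factors does not matter. Put
$$I_q(X)=\sum_{|T|=q}\|\mathrm{ad}_TX\|,\qquad \|X\|_*=\sum_{q=0}^kI_q(X),$$
where $I_0(X)=\|X\|$. A string of weight $p\le k$ has norm $\|\cdot\|_*$ equal to $5^p$. Since $\|[Q,X]\|\le\sum_{\sigma\subseteq Q}\|[\sigma,X]\|$, we have
$$\|[W,X]\|\le\mathrm{wd}(W)\,I_1(X). \tag{2}$$

**Proposition 1.** *Let $H\in\Theta$ and $t\in\mathbb R$. Every non-identity string $Q$ satisfies $I_1(Q(t))\le4|Q|e^{2kg|t|}$. If $|P|\le k$ and $|y|\le1/(4kg)$, then $\|P(t+iy)\|_*\le Ce^{2k^2g|t|}$.*

This is a Lieb–Robinson bound for multiple commutators (compare Bru and de Siqueira Pedra, 2017). We prove it in Appendix A.

Evolution in imaginary time can make a local operator very large. Following Chen et al. (2025), we prevent this by filtering. Our filter must also be accurate in the norm $\|\cdot\|_*$.

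**Proposition 2.** *For every $\eta\in(0,1)$ there is an explicit entire function $f$, real on $\mathbb R$, with the following properties.*

*(a) For $|y|\le1$ we have $|f(t+iy)|\le Le^{-t^2}$, where $L=(g/\eta)^{Cg}$.*

*(b) For all $H\in\Theta$ and $|P|\le k$, the operator $\tilde P=\iint f(t)f(u)P(t+u)\,dt\,du$ satisfies $\|\tilde P-P\|_*\le\eta$.*

The proof is in Appendix B.

### 3.2 Cutting off the long times

The window suppresses times beyond $O(\log(1/\zeta))$. The part of the integral that it removes need not be small, so we do not estimate that part. We show instead that the entropy production formula holds for *every* bounded analytic family $Y(z)$, whether or not a Hamiltonian generates it. The window then costs only a term proportional to its derivative.

**Proposition 3.** *Let $G,H\in\Theta$ and $V=H-G$, and let $\tilde A$ be filtered with $H$. Then*
$$\|[V,\tilde A]\|_{\mathrm B}^2\le8\pi^2L^2\,\ell_{H,A}(V)+\zeta L^4e^{Cg^2}.$$

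The proof is in Appendix C. No constant here depends on $n$.

### 3.3 From commutators to coefficients

We first pass from $\|\cdot\|_{\mathrm B}$ to $\|\cdot\|_\rho$. The map $[G,\cdot]$ is self-adjoint for $\langle\cdot,\cdot\rangle_0$. Let $\mu_Z$ be its spectral measure at an operator $Z$. Then
$$\|Z\|_{\mathrm B}^2=\int\frac{1-e^{-\nu}}\nu\,d\mu_Z\ge\int\frac{d\mu_Z}{1+|\nu|}.$$
By Cauchy–Schwarz, $\|Z\|_\rho^3\le\|Z\|_{\mathrm B}^2\,(\|Z\|_\rho+\|[G,Z]\|_\rho)$.

For every $Z$ we have $\|[G,Z]\|_\rho\le2ng\|Z\|_\rho$. For $Z=[V,A]$ with $\mathrm{wd}(V)\le2g$, we have $\|Z\|\le4g$ and $\|[G,Z]\|\le8kg^2$. Hence
$$\|Z\|_\rho^2\le3ng\,\|Z\|_{\mathrm B}^2,\qquad \|[V,A]\|_\rho^3\le Cg^2\,\|[V,A]\|_{\mathrm B}^2. \tag{3}$$

In a dense model, $V$ can be almost invisible in the state while its width stays of order one. We therefore measure it by
$$M_A(V)=\max\{\|\partial_TV\|_\rho:\ T\text{ anticommutes with }A\}.$$

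**Proposition 4.** *Let $G,H\in\Theta$, and let $V=\sum_Qv_QQ$ be $k$-local.*

*(a) For every $A$, we have $M_A(V)\le g^{Cg}\,\|[V,A]\|_\rho$.*

*(b) If each $\tilde A$ is filtered with $H$ at accuracy $\eta_0=1/(5^k+6)$, then $\sum_Q|v_Q|\le m\,g^{Cg}\max_A\|[V,\tilde A]\|_\rho$.*

This extends the faithfulness bounds of Anshu et al. (2021) and Chen et al. (2025) to unbounded degree. The proof is in Appendix D.

We now assemble these bounds. Choose
$$\eta=\varepsilon^2g^{-C_1g},\qquad \zeta=(\varepsilon g^{-g})^{C_2g}, \tag{4}$$
with $C_1$ and then $C_2$ large enough in terms of $k$.

By (2), $\|[V,A-\tilde A]\|\le2g\eta$. So Proposition 3 gives, for every $H\in\Theta$,
$$\|[H-G,A]\|_{\mathrm B}^2\le16\pi^2L^2\,\ell_{H,A}(H-G)+Cg^2\eta^2 .$$
Suppose that the expected average loss of a run is at most $4\zeta$. By convexity, $\mathbb E\|[\bar H-G,A]\|_{\mathrm B}^2\le Cg^2\eta^2$. Markov's inequality, (3) and Proposition 4(a) then yield
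$$\mathbb E\,\frac1R\sum_{r\le R}\ell_{H_r,A}(H_r-G)\le4\zeta\quad\Longrightarrow\quad\Pr\big[M_A(\bar H-G)\le\varepsilon/2\big]\ge0.9. \tag{5}$$
On this event, $|\operatorname{tr}(\rho\,\partial_T\bar H)-J_T|\le\varepsilon/2$ for every $T$ that anticommutes with $A$.

The premise of (5) is a regret bound. Suppose that $|\gamma_r|_2\le\Gamma$, and set $\alpha_r=ng/(\Gamma\sqrt R)$. Every $G'\in\Theta'$ has $|G'|_2\le ng$, and
$$|H_{r+1}-G'|_2^2\le|H_r-G'|_2^2-2\alpha_r\,\gamma_r\cdot(H_r-G')+\alpha_r^2\Gamma^2. \tag{6}$$
Summing over $r$, as in Zinkevich (2003), gives
$$\frac1R\sum_{r\le R}\gamma_r\cdot(H_r-G')\le\frac{ng\Gamma}{\sqrt R}. \tag{7}$$
The projections are convex quadratic programs of size $\mathrm{poly}(m)$. By (6), inverse-polynomial accuracy in them suffices.

### 3.4 Evaluating the loss

Draw $t\sim\kappa$, and independently draw $u$ and $u'$ from the density $e^{-u^2}/\sqrt\pi$. A contour shift gives $B(t-is)=\int f(u'+is)A(t+u')\,du'$. Therefore
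$$\ell_{H,A}(W)=\mathbb E\operatorname{Re}\Big(c_0\operatorname{tr}\big(\rho\,[W,A(t+u)]\,A(t+u')\big)-c_1\operatorname{tr}\big(\rho\,A(t+u')\,[W,A(t+u)]\big)\Big), \tag{8}$$
where
$$c_s=\pi e^{u^2+u'^2}\varphi(t)\varphi(t-is)f(u)f(u'+is),\qquad |c_s|\le\pi L^2\varphi(t).$$

With the parameters (4), the window dominates the spreading of influence:
$$\mathbb E\big[(|c_0|+|c_1|)\,e^{6kg(|t|+|u|+|u'|)}\big]\le\zeta^{-Cg}. \tag{9}$$
To see this, put $x=e^{|t|/4}$ and $p=24kg$. Then $\varphi(t)e^{6kg|t|}\le e^{-\zeta x/2}x^p\le(2p/\zeta)^p$. The two Gaussian variables contribute $e^{Cg^2}$.

There are two ways to use (8).

**With fresh copies.** For $W=Q$, formula (8) combines the expectations of four unitaries. Choose $Q$ and one of the four uniformly, and run a Hadamard test on one copy. This gives an unbiased $\gamma_r$ with $\Gamma=4\pi mL^2$.

The evolution $e^{iHt}$ can be implemented to error $\vartheta$ with $\mathrm{poly}(m,g,|t|,\log(1/\vartheta))$ gates (Berry et al., 2015). We take $\vartheta=1/(CR)$ and skip times larger than $C\log(2R)$. This changes the law of a run by at most $0.05$ in total variation.

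**With stored data.** We can also replace the evolved operators by random strings whose weight does not depend on $n$. One classical data set then serves all qubits and all rounds.

**Proposition 5.** *Let $\tau\ge1$ and $\vartheta\in(0,1)$. There is $w\le e^{Cg\tau}\log(2/\vartheta)$ with the following property. Given $H\in\Theta$, $A$ and $|t|\le\tau$, one can sample in time $\mathrm{poly}(m,w)$ a scalar $c$ and a string $P$ with $|c|\le2^w$ and $|P|\le w$, such that $E=\mathbb E[cP]-A(t)$ satisfies $\|E\|+I_1(E)\le\vartheta$.*

The proof is in Appendix E. Wild and Alhambra (2023) give a related simulation for bounded degree.

## 4 Guarantees

### 4.1 Arbitrary interaction graphs

Like Klivans and Meka (2017), we run separate online learners at each site. Here each learner maintains a full Hamiltonian.

**Theorem 1.** *Let $K=\exp\big((g^g/\varepsilon)^{Cg^2}\big)$. Measure every qubit of $K\log(n/\delta)$ copies of $\rho$ in an independent random Pauli basis. There is a classical algorithm that, for every $G\in\Theta$, estimates all effective couplings $J_T$ within $\varepsilon$ with probability at least $1-\delta$. It runs in time $Kn^{O(k)}\log^2(n/\delta)$.*

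*In particular, it estimates every coefficient of weight $k$ and every maximal term within $\varepsilon$. If all maximal terms exceed $2\varepsilon$ in absolute value, it recovers the interaction graph exactly.*

The proof is in Appendix F. For $k=2$, the theorem gives every pair coupling. Some lower bound on the maximal terms is needed for exact recovery, as it is classically.

### 4.2 Power-law interactions

Now let the qubits occupy known distinct points of $\mathbb Z^D$, with the $\ell_\infty$ distance. We say that $G$ has *tail exponent* $a>0$ if, for every $\Delta\ge1$, its terms of diameter greater than $\Delta$ have width at most $g\Delta^{-a}$. Pair couplings of order $\mathrm{dist}^{-\alpha}$ have tail exponent $\alpha-D$, after enlarging $g$ by a constant factor. The next result therefore covers the whole summable range $\alpha>D$.

**Theorem 2.** *Let $G\in\Theta$ have tail exponent $a$. Put $K'=(g^g/\varepsilon)^{C'g^2}$, where $C'$ depends only on $k$, $D$ and $a$. With probability at least $1-\delta$, all effective couplings can be estimated within $\varepsilon$ from $K'\log(n/\delta)$ copies, in quantum time $nK'\,\mathrm{polylog}(n/\delta)$. The output lists only the nonzero estimates.*

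The proof is in Appendix G.

### 4.3 All coefficients

**Theorem 3.** *For every $G\in\Theta$, all coefficients $\theta^*_Q$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from*
$$n^{O(k)}\,g^{Cg}\,\varepsilon^{-2}\log(1/\delta)$$
*copies. The quantum running time obeys the same bound up to logarithmic factors. Conversely, for $k,n\ge2$, every algorithm for this task with $\delta=1/3$ needs $\Omega(ne^{2g}/\varepsilon^2)$ copies.*

The proof is in Appendix H. The exponents of $n$ and $\varepsilon$ do not depend on the temperature, so the time stays polynomial up to $g=O(\log n/\log\log n)$. The lower bound shows that Theorem 1 cannot hold for all coefficients.

## 5 Conclusion

Bounded width is enough to learn the structure of a quantum Hamiltonian from logarithmically many Gibbs states, in polynomial time and at any fixed temperature. The proof rests on a detailed-balance identity that tolerates a time window, and on estimates that use total influence where earlier work uses neighborhoods.

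One gap with the classical theory remains. We obtain $\log n$ and $\mathrm{poly}(1/\varepsilon)$ together only for power-law models. On arbitrary graphs, Theorem 1 gives the first and Theorem 3 gives the second.

## A Proof of Proposition 1

Replacing $H$ by $-H$ if necessary, take $t\ge0$. Let $u_q(t)=\max_AI_q(A(t))$, and put $U=\sum_{q\le k}u_qx^q$ for a formal variable $x$. Then $u_0=1$, $u_1(0)=4$, and $u_q(0)=0$ for $q\ge2$.

The Leibniz rule $\mathrm{ad}_T(XY)=\sum_{S\subseteq T}\mathrm{ad}_SX\,\mathrm{ad}_{T\setminus S}Y$ gives
$$I_q(Q(t))\le[x^q]\,U^{|Q|}. \tag{10}$$

Let $H_A$ be the sum of the terms of $H$ that act on the qubit of $A$. Since $A'(t)=i[H_A(t),A(t)]$,
$$\frac d{dt}\mathrm{ad}_TA(t)=i[H_A(t),\mathrm{ad}_TA(t)]+i\sum_{S\subseteq T,\ |S|\ge1}[\mathrm{ad}_SH_A(t),\mathrm{ad}_{T\setminus S}A(t)].$$
The first term generates a unitary conjugation. By Duhamel's formula,
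$$\|\mathrm{ad}_TA(t)\|\le\|\mathrm{ad}_TA\|+2\int_0^t\sum_{S\subseteq T,\ |S|\ge1}\|\mathrm{ad}_SH_A(t')\|\,\|\mathrm{ad}_{T\setminus S}A(t')\|\,dt'. \tag{11}$$
Sum over $|T|=q$ and apply (10):
$$u_q(t)\le u_q(0)+2g\int_0^t[x^q]\,(U^k-1)U\,dt'.$$

The integrand is $ku_q$ plus a fixed polynomial in $u_1,\dots,u_{q-1}$. In each monomial of that polynomial the indices sum to $q$. Grönwall's inequality gives $u_1\le4e^{2kgt}$, and by induction $u_q\le Ce^{2kgqt}$. Now (10) proves the first claim. It also gives $\|Q(t)\|_*\le C|Q|^ke^{2k^2gt}$.

Commuting a string of weight $p$ with $H$ produces strings of weight at most $p+k$, with total absolute coefficient at most $2gp$. So the $l$-th Taylor term of $P(iy)$ has total coefficient at most $(2kg|y|)^l\le2^{-l}$, on strings of weight at most $k(l+1)$. Evolve each string for time $t$ and sum over $l$. This proves the second claim. ∎

## B Proof of Proposition 2

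We use a product of sinc functions, as in Ingham (1934). Let $b=\lceil4k^2g\rceil$ and $\operatorname{sinc}z=\sin(z)/z$. For $\Omega$ to be chosen, put
$$\omega(z)=e^{-bz^2}\prod_{j=1}^b\operatorname{sinc}^2(bz/j),\qquad f(z)=\omega(z)\,\frac{\sin\Omega z}{\pi z}.$$
We have $|\operatorname{sinc}(t+iy)|\le e^{|y|}\min(1,1/|t|)$ and $\sum_{j\le b}1/j\le\log(eb)$. Hence
$$|\omega(t+iy)|\le e^{by^2}(eb)^{2b|y|}\cdot\Big(e^{-bt^2}\prod_{j\le b}\min\big(1,j/(b|t|)\big)^2\Big). \tag{12}$$

The bracket is at most $e^{2-b|t|}$. This is clear if $|t|\ge1$ or $b|t|<1$. Otherwise put $l=\lfloor b|t|\rfloor$, and bound the product by
$$(l!/l^l)^2\le e^2l\,e^{-2l}\le e^{1-l}\le e^{2-b|t|}.$$
So $|\omega(t+iy)|\le Cb\,e^{-b|t|}$ for $|y|\le1/(2b)$.

Let $F(t,u)=\omega(t)\omega(u)P(t+u)$. If both arguments are moved off the real axis by at most $1/(2b)$, Proposition 1 gives $\|F\|_*\le Cb^2e^{-b(|t|+|u|)/2}$. Shifting the contours in the Fourier transform, we obtain
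$$\|\hat F(\nu,\nu')\|_*\le Ce^{-(|\nu|+|\nu'|)/(2b)}.$$
The operator $P=F(0,0)$ is the integral of $\hat F/(2\pi)^2$ over the plane, and $\tilde P$ is its integral over $[-\Omega,\Omega]^2$. Therefore $\|\tilde P-P\|_*\le Cb^2e^{-\Omega/(2b)}$. Taking $\Omega=2b\log(Cb^2/\eta)$ proves (b).

For $|y|\le1$, (12) gives $|f(t+iy)|\le\Omega\,e^{\Omega+b}(eb)^{2b}e^{-t^2}$. This proves (a). ∎

## C Proof of Proposition 3

For $z=t+iy$ with $|y|\le1$, Proposition 2(a) and a contour shift give $\|B(z)\|\le2L$. In the same strip, $|\varphi(z)|\le1$ and $|\varphi'(z)|\le\zeta\cosh(t/4)$.

Define the defect of $Y$ under the true dynamics:
$$X(z)=-iY'(z)-[G,Y(z)]=[V,Y(z)]-i\varphi'(z)B(z). \tag{13}$$
It is entire and bounded in the strip. Since $\rho^s\propto e^{-sG}$,
$$\frac d{ds}\big(\rho^sY(t-is)\rho^{-s}\big)=\rho^sX(t-is)\rho^{-s}.$$
Multiply by $\rho X(t)^\dagger$, take the trace, and integrate over $s$:
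$$\langle X(t),Y(t-i)\rangle_1-\langle X(t),Y(t)\rangle_0=\int_0^1\langle X(t),X(t-is)\rangle_s\,ds. \tag{14}$$

The function $z\mapsto\langle X(\bar z),X(z-is)\rangle_s$ is analytic and bounded for $0\le\operatorname{Im}z\le s/2$. The density $\kappa$ is analytic there and decays. Shifting the contour gives
$$\int\kappa(t)\langle X(t),X(t-is)\rangle_s\,dt=\int\kappa(t+is/2)\,\|X(t-is/2)\|_{\rho,s}^2\,dt .$$
For $|y|\le1/2$,
$$\operatorname{Re}\kappa(t+iy)=\frac{\cosh t\,\cos y}{\pi(\cosh^2t-\sin^2y)}\ge\frac{\kappa(t)}2 .$$

Integrate (14) against $\kappa$ and take real parts. By (13), the left side differs from $\ell_{H,A}(V)$ by at most $C\zeta L^2$. Thus
$$\int_0^1\!\!\int\kappa(t)\|X(t-is/2)\|_{\rho,s}^2\,dt\,ds\le2\ell_{H,A}(V)+C\zeta L^2 .$$
Since $\int\kappa(t)\cosh^2(t/4)\,dt$ is finite, a second use of (13) gives
$$\mathcal E:=\int_0^1\!\!\int\kappa(t)\|[V,Y(t-is/2)]\|_{\rho,s}^2\,dt\,ds\le4\ell_{H,A}(V)+C\zeta L^2 .$$

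Let $A^\circ=\int f(t)Y(t)\,dt$. For each $s\in[0,1]$, we also have $A^\circ=\int f(t-is/2)Y(t-is/2)\,dt$. Moreover $|f(t-is/2)|\le Le^{-t^2}\le\pi L\kappa(t)$. By Jensen's inequality,
$$\|[V,A^\circ]\|_{\mathrm B}^2\le\pi^2L^2\mathcal E.$$

Finally, $\tilde A=\int f(t)B(t)\,dt$ and $0\le1-\varphi(t)\le\zeta\cosh(t/4)$. By (2) and Proposition 1,
$$\|[V,\tilde A-A^\circ]\|\le8g\zeta L^2\iint e^{-t^2-u^2}\cosh(t/4)\,e^{2kg(|t|+|u|)}\,dt\,du\le\zeta L^2e^{Cg^2}.$$
The last three displays and the triangle inequality give the claim. ∎

## D Proof of Proposition 4

**Moving $V$ next to the state.** Apply $\sigma X=[\sigma,X]+X\sigma$ to each factor of a string $Q$. This gives $QX=\sum_{T\subseteq Q}\mathrm{ad}_T(X)\,(Q\setminus T)$, and hence $VX=\sum_T\mathrm{ad}_T(X)\,\partial_TV$. Using this twice,
$$[V,X]X'=\sum_{|T|\ge1}\ \sum_{S\text{ disjoint from }T}\mathrm{ad}_T(X)\,\mathrm{ad}_S(X')\,\partial_{ST}V .$$
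Write $M_A=M_A(V)$ and $M=\max_AM_A$. For $X=A$, only the two single-qubit strings $T$ that anticommute with $A$ contribute. Therefore
$$\|[V,X]X'\|_\rho\le\|X\|_*\|X'\|_*\,M,\qquad \|[V,A]X'\|_\rho\le4\|X'\|_*\,M_A. \tag{15}$$

**Isolating one derivative.** Let $T$ anticommute with $A$. Draw $P$ uniformly from the $4^{|T|}$ strings on the support of $T$, and let $\chi(P)=\pm1$ according as $P$ commutes or anticommutes with $T$.

The part of $V$ that anticommutes with $A$ is $-\frac12A[V,A]$. Averaging its conjugates by $P$ with the signs $\chi(P)$ keeps exactly the strings that contain $T$:
$$T\,\partial_TV=-\tfrac12\,\mathbb E\big[\chi(P)\,PA[V,A]P\big].$$
Consequently,
$$2M_A\le\max_{|P|\le k}\|[V,A]P\|_\rho. \tag{16}$$

**Removing $P$.** Let $\tilde P$ be filtered with the true Hamiltonian $G$ at accuracy $\eta_0$. Conjugation by $\rho^{-1/2}$ shifts one time argument by $-i/2$. So Proposition 2(a) gives $\|\rho^{-1/2}\tilde P\rho^{1/2}\|\le g^{Cg}$. Hence, for every $Z$,
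$$\|Z\tilde P\|_\rho\le g^{Cg}\|Z\|_\rho. \tag{17}$$

For (a), write $[V,A]P=[V,A]\tilde P+[V,A](P-\tilde P)$. By (15)–(17),
$$2M_A\le g^{Cg}\|[V,A]\|_\rho+4\eta_0M_A.$$
Since $4\eta_0\le1$, this proves (a).

For (b), write
$$[V,A]P=[V,\tilde A]\tilde P+[V,A-\tilde A]\tilde P+[V,A](P-\tilde P).$$
By (15), the last two terms have total norm at most $\eta_0(5^k+1)M+4\eta_0M\le M$. So (16) and (17) give $M\le g^{Cg}\max_A\|[V,\tilde A]\|_\rho$.

By inclusion–exclusion,
$$v_T\cdot\mathrm{Id}=\sum_{S\supseteq T,\ |S|\le k}(-1)^{|S|-|T|}(S\setminus T)\,\partial_SV .$$
Take $\|\cdot\|_\rho$ and sum over $T$. This gives $\sum_T|v_T|\le2^kmM$, which proves (b). ∎

## E Proof of Proposition 5

Divide $t$ into $N=\lceil8kg\tau\rceil$ equal steps. Put
$$w_0=\lceil\log_2(70k/\vartheta)+3kg\tau\rceil,\qquad w_j=(5k)^jw_0,\qquad w=w_N.$$
Consider one step applied to a string of weight at most $p$. Its $l$-th Taylor term consists of strings of weight at most $p+lk$. Their total absolute coefficient is at most
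$$\frac{(8kg)^{-l}}{l!}\prod_{q=0}^{l-1}2g(p+qk)\le4^{-l}\binom{p+l-1}l\le2^{p-l}. \tag{18}$$

Let $A_0=A$. Obtain $A_{j+1}$ from $A_j$ by one step, with the Taylor series truncated at order $4w_j$.

To sample this step, choose $l$ uniformly from $\{0,\dots,4w_j\}$. Then, $l$ times, choose a term of $H$ that overlaps the current string, with probability proportional to the absolute value of its coefficient, and take the commutator. Return zero if there is no such term.

By (18), the importance weight of the step is at most $(4w_j+1)2^{w_j}\le2^{4w_j}$. By induction, $A_j=\mathbb E[cP]$ with $|c|\le2^{w_j}$ and $|P|\le w_j$.

Let $\sum_Qe_QQ$ be the part discarded in step $j$. By (18),
$$\sum_Q|e_Q|\,|Q|\le2^{2w_j}\sum_{l>4w_j}2^{-l}(w_j+lk)\le7k\,2^{-w_j}.$$
The difference $A(t)-A_N$ is the sum of the discarded parts, each evolved for a time of at most $\tau$. Under such an evolution, Proposition 1 bounds $\|\cdot\|+I_1(\cdot)$ of a string $Q$ by $5|Q|e^{2kg\tau}$. The total error is therefore at most $70k\,e^{2kg\tau}2^{-w_0}\le\vartheta$. ∎

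## F Proof of Theorem 1

Use the parameters (4). We make three changes to (8). Each alters its value by at most $\zeta$, uniformly over $H\in\Theta$, over $A$, and over $W$ with $\mathrm{wd}(W)\le2g$. Recall that $\|[W,A(t)]\|\le8ge^{2kg|t|}$.

1. **Truncate the times.** Return zero if $\max(|t|,|u|,|u'|)>\tau/2$. By (9), the change is at most $8g\,e^{-g\tau}\zeta^{-Cg}$. It is at most $\zeta$ for some $\tau\le C\log(1/\zeta)$.

2. **Sample the evolved operators.** Replace $A(t+u)$ and $A(t+u')$ by independent samples $cP$ and $c'P'$ from Proposition 5. By (2), the change is at most $CL^2ge^{2kg\tau}\vartheta$. It is at most $\zeta$ for some $\vartheta=\zeta^{Cg}$. We may then take $w=\zeta^{-Cg}$.

3. **Use the stored data.** Replace $\operatorname{tr}(\rho S)$ by an estimate with error at most $\xi$, for each string $S$ with $|S|\le2w+k$. The operator $[W,P]P'$ has total absolute coefficient at most $4gw$, and so does $P'[W,P]$. The change is thus at most $CL^2gw\,4^w\xi$. It is at most $\zeta$ for some $\xi=2^{-Cw}$.

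The estimates in the third step are classical shadows (Huang et al., 2020). For a string $S$, a copy contributes $3^{|S|}$ times the product of its outcomes on the support of $S$ if the bases match $S$, and zero otherwise. This is unbiased and bounded by $3^{|S|}$.

There are at most $(3n+1)^{2w+k}$ relevant strings. By Hoeffding's inequality and a union bound, $2^{Cw}\log(n/\delta)$ copies make all the estimates $\xi$-accurate with probability at least $1-\delta/2$. Condition on such a data set. The three bounds then hold for all hypotheses at once, so the data can be reused adaptively.

For each $A$, run Algorithm 1 on $\Theta$. Let $\gamma_r$ be one sample of the modified formula, evaluated at all $m$ strings. Each estimate is computed from the data only when it is needed. We have $\Gamma\le\sqrt m\,2^{Cw}$.

Take $R=\lceil(ng\Gamma/\zeta)^2\rceil$. By (7) with $G'=G$ and the three bounds, the expected average loss is at most $4\zeta$. So (5) applies.

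For each $T$, choose an $A$ that anticommutes with it, and estimate $\operatorname{tr}(\rho\,\partial_T\bar H)$ from the data. This adds an error of at most $g\xi\le\varepsilon/2$. The result is within $\varepsilon$ of $J_T$ with probability at least $0.9$. Repeat $C\log(n/\delta)$ times on the same data and take medians. All the estimates are then correct with probability at least $1-\delta/2$.

Since $w=(g^g/\varepsilon)^{Cg^2}$, the number of copies and the time are as claimed.

To recover the graph, join all pairs of qubits in the support of each $T$ whose estimate exceeds $\varepsilon$ in absolute value. Such a $T$ has $J_T\ne0$, so it lies inside a term, and no false edge is added. Every true edge lies in the support of a maximal term, whose estimate exceeds $\varepsilon$. ∎

## G Proof of Theorem 2

Use the parameters (4) and fix $A$. For integers $\Delta$ and $d$ to be chosen, let $\Lambda$ be the ball of radius $(d+1)\Delta$ around the qubit of $A$. Let $\Theta'$ consist of the elements of $\Theta$ whose terms lie in $\Lambda$ and have diameter at most $\Delta$.

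Split $G=G'+G_{\rm long}+G_{\rm far}$. Here $G_{\rm long}$ holds the terms of diameter greater than $\Delta$, and $G'\in\Theta'$ holds the other terms inside $\Lambda$. The terms of $G_{\rm far}$ are at distance more than $d\Delta$ from $A$.

Let $H\in\Theta'$. Multiply (11) for $T=\sigma$ by $e^{\mathrm{dist}(\sigma,A)/\Delta}$ and sum over $\sigma$. Within one term of $H$, these weights change by a factor of at most $e$. Taking the maximum over $A$ and applying Grönwall's inequality gives
$$\sum_\sigma e^{\mathrm{dist}(\sigma,A)/\Delta}\,\|[\sigma,A(t)]\|\le4e^{2ekg|t|}.$$
Together with (2), this yields
$$\|[G-G',A(t)]\|\le4g\,(\Delta^{-a}+e^{-d})\,e^{6kg|t|}.$$
By (8) and (9), $|\ell_{H,A}(G-G')|\le\zeta$ for some $\Delta=\lceil\zeta^{-Cg/a}\rceil$ and $d=\lceil Cg\log(1/\zeta)\rceil$.

Run Algorithm 1 on $\Theta'$ with Hadamard tests. They act only on $\Lambda$, so $n$ can be replaced by $|\Lambda|$ in (7) and in the bound on $\Gamma$. After $\mathrm{poly}(|\Lambda|^k,1/\zeta)$ rounds, the expected average loss against $G'$ is at most $\zeta$. Against $G$ it is at most $2\zeta$, so (5) applies. Including the simulation error, a run succeeds with probability at least $0.85$.

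Color the sites by their coordinates modulo $2(d+1)\Delta+1$. Balls around sites of one color are disjoint, so their learners can share each copy. A learner's operations depend only on its own history, and sharing does not change its law. Each color is processed three times, once for each Pauli.

Finish with medians as in Appendix F. This step needs only the expectations of strings of weight less than $k$, to accuracy $\varepsilon/(2g)$. The number of colors, the number of rounds and $|\Lambda|$ are all at most $(g^g/\varepsilon)^{C'g^2}$. This gives the stated costs. ∎

## H Proof of Theorem 3

### H.1 Upper bound

Take $\eta=\eta_0$ and $\zeta=0$, so that $L=g^{Cg}$. Run Algorithm 1 on $\Theta$ with Hadamard tests, drawing $A$ uniformly from the $3n$ single-qubit Paulis in each round.

By Proposition 3, $\ell_{H,A}(H-G)\ge0$ for every $A$. Combining Proposition 3, the first inequality of (3), and Proposition 4(b), we obtain
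$$\mathbb E_A\,\ell_{H,A}(H-G)\ge\mu\,|H-G|_2^2,\qquad \mu=\frac{g^{-Cg}}{n^2m^2}.$$

Set $\alpha_r=1/(\mu r)$ and $d_r=\mathbb E|H_r-G|_2^2$. By (6),
$$d_{r+1}\le\Big(1-\frac2r\Big)d_r+\frac{\Gamma^2}{\mu^2r^2}.$$
By induction, $d_{r+1}\le\Gamma^2/(\mu^2r)$.

Hence $R=\lceil10\Gamma^2/(\mu\varepsilon)^2\rceil\le g^{Cg}n^4m^6/\varepsilon^2$ rounds give error at most $\varepsilon$ with probability at least $0.85$, including the simulation error. Take coordinatewise medians over $C\log(n/\delta)$ runs.

### H.2 Lower bound

We use diagonal Hamiltonians, whose copies are classical samples of spins $x_0,\dots,x_{n-1}\in\{\pm1\}$. Let $h=g-1$, $\lambda=\tanh h$, and $\bar x=\frac1{n-1}\sum_{j\ge1}x_j$. Consider
$$p_0(x)\propto\exp\Big(3\varepsilon\lambda x_0+h\sum_{j\ge1}x_j\Big),\qquad p_1(x)\propto\exp\Big(3\varepsilon x_0\bar x+h\sum_{j\ge1}x_j\Big).$$
Both Hamiltonians have width at most $g$. Their coefficients of $x_0$ differ by $3\varepsilon\lambda>2\varepsilon$, so a learner must tell them apart.

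The ratio $p_1/p_0$ is proportional to $e^Z$, where $Z=3\varepsilon x_0(\bar x-\lambda)$. Under $p_0$ we have $\mathbb EZ=0$ and $|Z|\le2$. Therefore
$$\mathrm{KL}(p_0\|p_1)=\log\mathbb Ee^Z\le2\,\mathbb EZ^2=\frac{18\varepsilon^2(1-\lambda^2)}{n-1}\le\frac{72\,\varepsilon^2e^{-2(g-1)}}{n-1}.$$
By Pinsker's inequality, distinguishing the two models with probability $2/3$ requires $\Omega(ne^{2g}/\varepsilon^2)$ samples. ∎
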